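# Luck Selects, Merit Ranks: Long-Run Fairness of Top-K Stochastic Exposure in Evolving Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

COPF (Li and Zou, 2026) audits a link recommender that shows a Plackett–Luce Top-$K$ slate, explores uniformly at a small rate, and grows its graph from accepted recommendations. We ask where this loop ends up when scores follow popularity. We prove that degree shares converge almost surely and that the limit obeys a dichotomy. At effective temperature $\sigma<1$, a destination can be shown less often than one of no greater merit only if its propensity is within a factor $6/(\sigma(1-\sigma^2))$ of the exploration floor. This holds for every pool size, slate size, exploration rate and merit profile. For large pools of identical destinations we determine exactly how many can stay far above the floor. Under COPF's deployment schedule and uniform demand, any number from 10 to 19 can, and they are exactly tied. As consequences, a placebo partition can acquire a permanent benefit gap, the log is not $\beta$-mixing, and no controller with bounded offsets can rule out lock-in.

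## 1. Introduction

A link recommender on an evolving graph writes its own future inputs. Li and Zou (2026) propose COPF to monitor fairness in this setting. Their policy samples $K$ distinct candidates from tempered scores and sometimes replaces them by a uniform slate. They compare the effect of exposure across groups, assume that the log mixes in time, and use the parity of a node's identifier as a placebo attribute. At deployment they lower the temperature from $1$ to $0.7$.

These choices raise a question that an audit of one run cannot answer: *which allocations of exposure can this policy produce in the long run?* With one slot and popularity scores, a temperature below one gives a superlinear Pólya urn, which tends to monopoly. With $K$ slots no destination can take more than one slot, so several must coexist. One might expect a hierarchy among them that records their early luck.

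We show that no such hierarchy persists. Luck decides which destinations stay well above the exploration floor, but those that do are ordered by merit, and equal merit gives exactly equal exposure. We prove (i) almost sure convergence, (ii) this ranking theorem, with a constant that depends only on the effective temperature, (iii) the exact range of the number of survivors in large symmetric pools, and (iv) consequences for COPF's controller, placebo partition and mixing assumption.

## 2. Related Work

**Performative prediction and popularity feedback.** Deployment can change both the data and the fairness of a predictor (Perdomo et al., 2020; Mishler and Dalmasso, 2022). Path dependence under popularity signals is well documented (Salganik et al., 2006; Fleder and Hosanagar, 2009). In a single-choice market, Maldonado et al. (2018) obtain a unique quality-ordered limit under sublinear reinforcement, and conditions under which superlinear reinforcement makes non-monopolies unstable. Our theorem shows how much of the quality ordering remains in the superlinear regime, for every slate size. Analytis et al. (2023) treat increments that depend only on ranks. Ravazzi et al. (2026) study a popularity chain in which exploration restores irreducibility. In our model degrees accumulate, and lock-in can be permanent despite exploration.

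**Strongly reinforced processes.** Monopoly in the superlinear urn follows from Rubin's construction (Davis, 1990). The closest result to ours is by Benaïm, Raimond and Schapira (2013). They prove that a strongly vertex-reinforced walk on the complete graph becomes uniform on a random subset, and they find its possible sizes. Their proof uses explicit symmetric equilibrium equations whose solutions take at most two positive values. Van der Hofstad et al. (2016) reinforce one colour from a subset drawn independently of the past. Neither work covers weighted sampling of $K$ distinct items. Our argument handles every $K$, unequal merits and exploration without solving the equilibrium equations.

**Sampling, reliability and stochastic approximation.** The exponential-race description of Plackett–Luce sampling is classical (Yellott, 1977). So is the fact that inclusion probabilities are flatter than weights (see Yu, 2012). We use the "new better than used" property from reliability theory (Barlow and Proschan, 1975). The convergence proof adapts standard arguments of Pemantle (1990), Benaïm (1999) and Tadić (2015). The new steps are the two-item inequality in Lemma 4.3(iii) and its use to classify limits.

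## 3. Problem Setup

There is a fixed pool $V$ of $n$ destinations with degrees $d_v\ge1$ and degree shares $x_v=d_v/\sum_ud_u$. In each round a new source arrives. Its desired destination $v^\star$ has law
$$q_v(x)=\frac{a_vx_v^{\zeta}}{\sum_u a_ux_u^{\zeta}},$$
where $a_v>0$ is a quality and $\zeta\in[0,1)$ measures social influence. The candidate set is the whole pool.

**Exposure policy.** The backbone gives $v$ the logit $\log x_v$, and the decision layer adds an offset $\delta_v$. We read sampling at temperature $T>0$ as a softmax of these logits, with weights
$$w_v=\big(x_v\exp\delta_v\big)^{1/T}.$$
With probability $\epsilon\in(0,1)$ the slate is a uniform $K$-subset, where $1\le K<n$. Otherwise $K$ destinations are drawn successively without replacement, proportionally to $w$. Let $\pi_v(w)$ be the inclusion probability under this second rule. The propensity of $v$ is
$$e_v=\underline e+(1-\epsilon)\pi_v,\qquad \underline e=\epsilon K/n,$$
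and we call $\underline e$ the *exploration floor*.

**Feedback and fairness gaps.** Given the past, the slate and $v^\star$ are independent. As in COPF's banditized model, $Y^{(1)}(v)=\mathbf 1\{v=v^\star\}$ and $Y^{(0)}(v)=0$. Thus $d_{v^\star}$ increases by one exactly when $v^\star$ is shown. Given the current graph, the benefit of exposure for a group $V_s$ and the benefit gap are
$$\tau_s=\frac1{|V_s|}\sum_{v\in V_s}q_v(x),\qquad g^{\rm TE}=\max_{s,s'}|\tau_s-\tau_{s'}|.$$
The mean benefit over the pool is $1/n$, so $n\,g^{\rm TE}$ is the relative gap.

**Definition 3.1 (Effective temperature and merit).** The effective temperature is $\sigma=T(1-\zeta)$. The merit of $v$ is $\mu_v=a_v\exp((1-\zeta)\delta_v)$. We also write $\gamma=1-\sigma$, $\eta=\underline e/(1-\epsilon)$ and $y_v=\pi_v+\eta=e_v/(1-\epsilon)$.

**Goal.** We want to describe the possible limits of $e$ and $g^{\rm TE}$. Offsets are constant in time except in Section 4.3.

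## 4. Methodology

We first reduce the random process to a question about equilibria, and then test the stability of an equilibrium on two destinations at a time. Proofs are in the appendix.

### 4.1 Equilibria and Convergence

Let $J_{uv}=\partial\pi_u/\partial\log w_v$, and let $\mathbf 1_u$ be the $u$-th coordinate vector.

**Definition 4.1 (Equilibrium and gain).** A positive share vector $x$ is an *equilibrium* if $x_v^{1-\zeta}\propto a_ve_v$, or equivalently
$$w_v^{\sigma}\propto\mu_vy_v. \tag{1}$$
Its *gain* is $\Lambda=\max_{h\ne0}h^\top Jh\big/\sum_vy_vh_v^2$.

**Theorem 4.2 (Convergence).** *Almost surely, $x$ converges to an equilibrium with $\Lambda\le\sigma$. Every equilibrium with $\Lambda<\sigma$ is the limit with positive probability.*

### 4.2 Theory: from a memoryless race to ranking by merit

**Lemma 4.3 (Race inequalities).** *The following hold for all positive weights. In (ii) and (iii), $u\ne v$ and $r=w_v/w_u$.*

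*(i) $J_{uu}\ge\pi_u(1-\pi_u)$.*

*(ii) If $r=1$, then $J_{uu}-J_{uv}\le\pi_u$.*

*(iii) If $r>1$, then $\pi_v\ge\pi_u$ and $\Delta:=\pi_u-\pi_v/r\ge0$. Moreover, $h=\mathbf 1_u-\mathbf 1_v/r$ satisfies*
$$h^\top Jh\ \ge\ \pi_u+\frac{\pi_v}{r^2}-\frac{2\Delta}{r-1}-\Delta^2 .$$

The last bound involves the slate size and the other $n-2$ weights only through $\pi_u$ and $\pi_v$. This lets us study one pair without knowing the rest of the equilibrium.

**Theorem 4.4 (No inversions above the floor).** *Let $\sigma<1$. At every equilibrium with $\Lambda\le\sigma$, and hence almost surely in the limit, all $u,v$ satisfy*
$$\mu_u\ge\mu_v\quad\Longrightarrow\quad e_u\ge e_v\quad\text{or}\quad e_u\le\frac{6}{\sigma(1-\sigma^2)}\,\underline e .$$
*If $\sigma\ge1$, the first alternative always holds.*

In particular, within a class of equal merit, every destination is either tied for first place or within a constant factor of the floor. To count those tied for first, define
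$$\lambda_m=\frac{m(m-K)}{K(m-1)}\sum_{i=m-K+1}^{m}\frac1i\quad(m>K),\qquad\lambda_m=0\quad(m\le K),$$
$$m_-=K\Big(1-\frac{\sigma\epsilon}{(1-\sigma)(1-\epsilon)}\Big),\qquad \mathcal M=\{m\in\mathbb Z_{\ge0}:\ m>m_-,\ \lambda_m<\sigma\}.$$
For $\sigma<1$, the set $\mathcal M$ is a finite interval of integers containing $K$. Call $v$ a *survivor* if its limiting $\pi_v$ exceeds $\gamma/2$.

**Theorem 4.5 (Number of survivors).** *Let $a_v\equiv1$ and $\delta_v\equiv0$. Fix $K,T,\zeta,\epsilon$ with $\sigma<1$, and exclude the critical cases $m_-\in\mathbb Z_{\ge0}$ and $\sigma\in\{\lambda_m:m>K\}$. For all large $n$, a set $S$ is the survivor set with positive probability if and only if $|S|\in\mathcal M$. Almost surely, the limiting propensities are constant on $S$ and constant off $S$. With $m=|S|$,*
$$e_v=(1-\epsilon)\min(1,K/m)+o(1)\quad(v\in S),$$
$$n\,e_v=\epsilon K+(1-\epsilon)(K-m)_++o(1)\quad(v\notin S),$$
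*where the errors have deterministic bounds that vanish as $n\to\infty$.*

**Remark 4.6 (The constant).** Take $K\ge2$ and $m=K-1$, and choose $\epsilon$ so that $m_-$ is just below $m$. Off $S$, the ratio $e_v/\underline e$ is then arbitrarily close to $1/(1-\sigma)$. So the constant in Theorem 4.4 is optimal up to the factor $6/(\sigma(1+\sigma))$, which tends to $3$ as $\sigma\to1$.

### 4.3 Decision-Layer Control

COPF updates its offsets online and clips them. The next result covers every such update rule, including one that knows the true gaps.

**Theorem 4.7 (Clipped offsets cannot exclude lock-in).** *Fix $K,T,\zeta,\epsilon,\bar a$ with $\sigma<1$, and let $a_v\in[1,\bar a]$. There is a constant $C_0$ with the following property. Suppose that offsets are chosen from the past by any rule obeying*
$$|\delta_v|\le B\le\frac{1-\sigma}{2(1-\zeta)}\log n-C_0 .$$
*Then for every $K$-set $S$, with positive probability, all sufficiently late rounds have $e_v\ge(1-\epsilon)/2$ on $S$ and $e_v\le K/n$ off $S$. If $\zeta>1/2$ and $S$ lies in one of two equal-sized groups, the event can be chosen so that these rounds also have $n\,g^{\rm TE}\ge2-o(1)$.*

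The set $S$ may consist of the $K$ worst destinations, and $2$ is the largest possible relative gap. The theorem gives no lower bound on the probability, which a controller may make small.

### 4.4 Deployment-Stability

With identical destinations, zero offsets and $\sigma\ge1$, Theorem 4.4 makes the limit uniform, so every gap vanishes. At lower temperatures, even a meaningless partition can show a gap.

**Corollary 4.8 (Placebo gaps and failure of mixing).** *In Theorem 4.5, assume equal initial degrees, $\epsilon<1-\sigma$ and $n$ even. Split $V$ into two fixed halves, and let $m_0$ count the survivors in the first. For large $n$ we have $m\ge1$, and $S$ is uniform given $m$. Moreover:*

*(i) The limiting exposure shares of the halves differ by $(1-\epsilon)|2m_0-m|/\max(m,K)+o(1)$.*

*(ii) The limiting benefit gap is zero if $\zeta=0$. Otherwise*
$$n\,g^{\rm TE}=\begin{cases}|2m_0-m|\cdot\Theta\big(n^{-(1-2\zeta)/(1-\zeta)}\big),&0<\zeta\le1/2,\\[2pt] 2|2m_0-m|/m+o(1),&\zeta>1/2.\end{cases}$$

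*(iii) The sequence of slates has $\beta$-mixing coefficient at least $1-1/n$ at every lag.*

For $\zeta\ge1/2$, enlarging the pool therefore does not average the placebo gap away. This is a true counterfactual gap, and it varies between runs of the same policy.

## 5. Results at the COPF Schedule

We evaluate the formulas at COPF's slate size $K=10$, holding each phase's parameters fixed forever. No simulation is involved.

| Phase $(T,\epsilon)$ | $\zeta$ | $\sigma$ | Possible numbers of survivors for large $n$ |
|---|---|---|---|
| Pre $(1,\,0.2)$ | 0 | 1 | uniform limit |
| Pre $(1,\,0.2)$ | 0.6 | 0.4 | 9 to 12 |
| Deploy $(0.7,\,0.02)$ | 0 | 0.7 | 10 to 19 |
| Deploy $(0.7,\,0.02)$ | 0.6 | 0.28 | 10 or 11 |

The third row follows from $m_-\approx9.52$, $\lambda_{19}\approx0.683$ and $\lambda_{20}\approx0.704$. In the last row $m_0$ is asymptotically binomial given $m$, and both values of $m$ give $\mathbb E[n\,g^{\rm TE}]\to63/128$. The expected placebo gap is about half the mean benefit.

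The non-asymptotic results also apply at COPF's candidate count $n=201$. In the setting of the third row, Lemma 4.3(i) and $\Lambda\le\sigma$ force $\pi_v<0.0024$ or $\pi_v>0.2976$. With $\sum_v\pi_v=10$ and Theorem 4.4, it follows that almost surely between 10 and 33 destinations end exactly tied and hold over 93% of all exposure.

## 6. Conclusion and Future Work

Under popularity scores, Top-$K$ stochastic exposure can permanently favor an arbitrary set of destinations, but it respects merit among those well above the floor. The long-run benefit gap can depend on the run as well as the policy.

Our results concern a degree-based backbone and a fixed candidate pool. They make no claim about the trained backbones in COPF's experiments. They do not contradict its transfer theorem, whose mixing hypothesis fails in the regime of Corollary 4.8. Resampled negatives are the natural next case, since inequality (2) below need not survive averaging over candidate sets. The critical cases of Theorem 4.5 and the distribution of $|S|$ also remain open.

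## Impact Statement

Equal treatment among frequently shown accounts can coexist with arbitrary exclusion of the others. Audits should therefore also examine who is held near the exploration floor.

# Appendix

**Appendix roadmap.** Appendix A proves the race inequalities and the ranking theorem. Appendix B proves convergence. Appendix C counts survivors. Appendix D treats control and placebo gaps. The positive constants $c,C$ may change from line to line.

## A. Race Inequalities and Ranking by Merit

Give each destination an independent Poisson process of rate $w_v$, and say that it *rings* at its first point. The Plackett–Luce slate consists of the first $K$ destinations to ring. Equivalently, it consists of the $K$ largest values of $\log w_v+G_v$, with $G_v$ independent standard Gumbel variables.

Let $\Phi(\log w)$ be the expected sum of these $K$ values. Then $\Phi$ is convex with gradient $\pi$, and it is analytic because $\pi$ is rational in $w$. Hence $J$ is symmetric and positive semidefinite. Since $\pi$ is unchanged by rescaling $w$, we have $J\mathbf 1=0$.

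Fix a set of destinations and an integer $j$. Let $Q(t)$ be the probability that at most $j$ of them have rung by time $t$. If at most $j$ processes have a point in $(0,s+t]$, the same holds in each of $(0,s]$ and $(s,s+t]$. Independence of the two intervals gives $Q(s+t)\le Q(s)Q(t)$. Therefore, for integrable $f\ge0$,
$$\int_0^\infty(f*f)\,Q\ \le\ \Big(\int_0^\infty fQ\Big)^2. \tag{2}$$

**Proof of Lemma 4.3.** Rescale so that $w_u=1$.

For (i), take $Q$ for the set $V\setminus\{u\}$ with $j=K-1$. As a function of $w_u$, we have $\pi_u=\int w_u\mathrm e^{-w_ut}Q(t)\,dt$. So $J_{uu}=\pi_u-\int t\mathrm e^{-t}Q(t)\,dt$. Apply (2) with $f(t)=\mathrm e^{-t}$.

For (ii) and (iii), let $N(t)$ count the rings outside $\{u,v\}$ by time $t$. Put $Q(t)=\Pr(N(t)\le K-2)$ and
$$L(s)=\int_0^\infty \mathrm e^{-st}Q(t)\,dt,\qquad R(s)=\int_0^\infty \mathrm e^{-st}\Pr(N(t)=K-1)\,dt.$$
If $u$ rings at time $t$, it enters the slate when $N(t)\le K-2$, or when $N(t)=K-1$ and $v$ has not rung. Hence
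$$\pi_u=w_u[L(w_u)+R(w_u+w_v)],\qquad\pi_v=w_v[L(w_v)+R(w_u+w_v)].$$
Differentiating, with $R'=R'(1+r)$, gives
$$J_{uu}=\pi_u+L'(1)+R',\qquad J_{vv}=\pi_v+r^2(L'(r)+R'),\qquad J_{uv}=rR'. \tag{3}$$
Since $L'\le0$, this proves (ii).

The function $sL(s)=\int \mathrm e^{-t}Q(t/s)\,dt$ is nondecreasing, so $\pi_v\ge\pi_u$. Also
$$\Delta=L(1)-L(r)=\int fQ\ge0,\qquad f(t)=\mathrm e^{-t}-\mathrm e^{-rt}.$$
For our choice of $h$, the $R'$ terms in (3) cancel:
$$h^\top Jh=\pi_u+\pi_v/r^2+L'(1)+L'(r).$$
Finally, $(f*f)(t)=t\mathrm e^{-t}+t\mathrm e^{-rt}-2f(t)/(r-1)$. Thus (2) reads
$$-L'(1)-L'(r)-\frac{2\Delta}{r-1}\le\Delta^2,$$
which proves (iii). ∎

**Proof of Theorem 4.4.** Suppose $\mu_u\ge\mu_v$ and $e_u<e_v$. By Lemma 4.3(iii), $r=w_v/w_u>1$. Write $y=y_u$. By (1),
$$yr^\sigma\le y_v\le1+\eta. \tag{4}$$
Consequently
$$0\le\Delta=y-\frac{y_v}r-\eta\Big(1-\frac1r\Big)\le\bar\Delta:=y(1-r^{-\gamma})-\eta\Big(1-\frac1r\Big).$$
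If $\sigma\ge1$, then $\bar\Delta<0$, a contradiction. Assume now that $0<\gamma<1$.

Combining Lemma 4.3(iii) with $h^\top Jh\le\sigma(y+y_v/r^2)$ and (4) gives
$$\gamma y(1+r^{-1-\gamma})-\eta(1+r^{-2})-\frac{2\bar\Delta}{r-1}\le\bar\Delta^2. \tag{5}$$

*Left side of (5).* Integration by parts gives the trapezoid identity
$$I(f):=f(1)+f(r)-\frac2{r-1}\int_1^rf=\frac1{r-1}\int_1^r(s-1)(r-s)f''(s)\,ds.$$
The left side of (5) equals $y\,I(\gamma s^{-1-\gamma})-\eta\,I(s^{-2})$, and $I(s^{-2})=(1-1/r)^2$. Put $c_\gamma=\gamma(1+\gamma)(2+\gamma)/6$. For $s\ge1$,
$$(\gamma s^{-1-\gamma})''=6c_\gamma s^{-3-\gamma}\ge c_\gamma(s^{-2})''.$$
So the left side of (5) is at least $(c_\gamma y-\eta)(1-1/r)^2$.

*Right side of (5).* The inequality $\sinh(\gamma z)\le\gamma\sinh z$ at $z=\frac12\log r$ gives $1-r^{-\gamma}\le\gamma r^{\sigma/2}(1-1/r)$. With $b=\gamma yr^{\sigma/2}$, we get
$$0\le\bar\Delta\le(b-\eta)(1-1/r).$$
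In particular $b\ge\eta$. By (4), $b^2\le\gamma^2y(1+\eta)$, and clearly $b\ge\gamma^2y$. Hence
$$(b-\eta)^2\le b^2-\eta b\le\gamma^2y.$$

The two estimates turn (5) into $(c_\gamma-\gamma^2)y\le\eta$. Since
$$c_\gamma-\gamma^2=\frac{\gamma(1-\gamma)(2-\gamma)}6=\frac{\sigma(1-\sigma^2)}6,$$
multiplying by $1-\epsilon$ completes the proof. ∎

## B. Proof of Theorem 4.2

Each round creates a link with probability at least $\underline e$, so we may index the process by $k=\sum_vd_v$. The next link goes to $v$ with probability $p_v(x)\propto a_vx_v^\zeta e_v$. Thus
$$x_{k+1}=x_k+\frac{F(x_k)+\xi_{k+1}}{k+1},\qquad F(x)=p(x)-x, \tag{6}$$
where $\xi_{k+1}$ is a bounded martingale difference with conditional covariance $\operatorname{diag}(p)-pp^\top$. Write $\mathbb E_k$ and $\Pr_k$ for conditioning on the past at step $k$.

**Step 1: the process stays in the interior.** Since $\underline e\le e_v\le1$, we have $p_v\ge c(d_v/k)^\zeta$. A link to $v$ raises $d_v^{1-\zeta}$ by an amount between $(1-\zeta)(2d_v)^{-\zeta}$ and $1$. The conditional mean increment of $d_v^{1-\zeta}$ is therefore at least $ck^{-\zeta}$, and its conditional variance is at most its conditional mean. The martingale strong law gives $d_v^{1-\zeta}\ge ck^{1-\zeta}$ eventually. So $x_k$ eventually stays in a compact subset of the open simplex.

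**Step 2: a Lyapunov function.** On the positive orthant define the analytic function
$$\Psi(x)=(1-\epsilon)T\,\Phi(\log w)+\underline e\sum_v\log x_v-\frac K{1-\zeta}\log\sum_v\frac{x_v^{1-\zeta}}{a_v}.$$
Let $z_v\propto x_v^{1-\zeta}/a_v$ with $\sum_vz_v=K$. Put $\rho_v=e_v/z_v$ and $\bar\rho=\sum_vx_v\rho_v$. On the simplex,
$$x_v\partial_v\Psi=z_v(\rho_v-1),\qquad F_v=x_v(\rho_v-\bar\rho)/\bar\rho.$$
Because $\sum_vz_v(\rho_v-1)=0$, we have $\nabla\Psi\cdot F=\sum_vz_v(\rho_v-1)^2/\bar\rho$. So the equilibria are exactly the zeros of $F$, and exactly the zeros of $\nabla\Psi$. On compact subsets of the open simplex,
$$\nabla\Psi\cdot F\ge c|\nabla\Psi|^2,\qquad|F|\le C|\nabla\Psi|. \tag{7}$$

**Step 3: convergence to one point.** In this step constants may depend on the sample path. The series $\sum_jj^{-2/3}\xi_j$ converges almost surely. Summation by parts gives $\sum_{j>k}\xi_j/j=O(k^{-1/3})$. Set $\tilde x_k=x_k+\sum_{j>k}\xi_j/j$. Then
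$$\tilde x_{k+1}-\tilde x_k=\frac{F(\tilde x_k)+O(k^{-1/3})}{k+1}.$$
Put $g_k=|\nabla\Psi(\tilde x_k)|+k^{-1/3}$ and $U_k=\Psi(\tilde x_k)-C'k^{-2/3}$. For large $C'$, Taylor's formula and (7) give $U_{k+1}-U_k\ge cg_k^2/k$ eventually. So $U_k$ increases to a finite limit $U_\infty$. Let $E_k=U_\infty-U_k>0$.

The inequality of Łojasiewicz (1965) states that near any point $x'$, an analytic function satisfies $|\Psi-\Psi(x')|^\vartheta\le C|\nabla\Psi|$ for some $\vartheta\in[1/2,1)$. Cover the level set $\{\Psi=U_\infty\}$ in our compact set by finitely many such neighborhoods. With the largest of their exponents, $E_k^\vartheta\le Cg_k$ eventually. By concavity,
$$E_k^{1-\vartheta}-E_{k+1}^{1-\vartheta}\ge(1-\vartheta)E_k^{-\vartheta}(E_k-E_{k+1})\ge cg_k/k.$$
Thus $\sum_kg_k/k<\infty$. Since $|\tilde x_{k+1}-\tilde x_k|\le Cg_k/k$, the sequence converges. Since $\liminf g_k=0$, the limit is an equilibrium.

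**Step 4: linearization.** At an equilibrium, perturb $\log x$ by $h$. To first order, $\log e_v$ changes by $(Jh)_v/(Ty_v)$, and $\log z_v$ changes by $(1-\zeta)h_v$ plus a constant. So $DF$ on the tangent space of the simplex is similar to
$$T^{-1}\big(\operatorname{diag}(y)^{-1}J-\sigma\,\mathrm{Id}\big)$$
acting on $\mathbb R^n$ modulo constants. It is diagonalizable with real eigenvalues, and the largest is $(\Lambda-\sigma)/T$.

**Step 5: equilibria with $\Lambda>\sigma$ are avoided.** We give the argument in full because equilibria need not be isolated. Near such an equilibrium, use eigencoordinates $(x^+,x^-)$ for the positive and the nonpositive eigenvalues. The center-stable manifold theorem (Kelley, 1967) provides a $C^2$ graph $x^+=\chi(x^-)$ that is tangent to $\{x^+=0\}$ and locally invariant under the flow of $F$.

Put $Z=x^+-\chi(x^-)$. By invariance, $DZ\,F$ vanishes where $Z=0$. It therefore equals $A(x)Z$, with $A$ continuous and positive diagonal at the equilibrium. On a small open neighborhood $O$ we obtain $Z\cdot DZ\,F\ge c|Z|^2$. In particular, every equilibrium in $O$ has $Z=0$.

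Write $Z_k=Z(x_k)$. While $x_k\in O$,
$$Z_{k+1}-Z_k=\frac{DZ\,(F+\xi_{k+1})}{k+1}+O(k^{-2}).$$
The noise covariance is uniformly positive definite on the tangent space. After shrinking $O$, for large $k$ we therefore have
$$|Z_{k+1}-Z_k|\le\frac Ck,\qquad\mathbb E_k|Z_{k+1}|^2\ge|Z_k|^2+\frac c{k^2},\qquad\mathbb E_k|Z_{k+1}|\ge|Z_k|-\frac C{k^2}.$$

Fix a small $b>0$ and then a large $j$. Let $\nu$ be the first $k\ge j$ with $x_k\notin O$ or $|Z_k|\ge b/\sqrt j$. If $\nu>j$, the first bound gives $|Z_{k\wedge\nu}|\le2b/\sqrt j$, and the second then gives $c\Pr_j(\nu=\infty)/j\le4b^2/j$. So $\Pr_j(\nu<\infty)\ge1/2$ when $b$ is small.

From time $\nu$ until exit from $O$, the third bound gives
$$|Z_k|\ge b/\sqrt j-C/j+M_k,$$
where $M$ is a martingale started at zero with total variance at most $s^2=C/j$. The one-sided Kolmogorov inequality states that $\Pr(\inf M\le-t)\le s^2/(s^2+t^2)$. Take $t=b/(2\sqrt j)$. We conclude that, with $\Pr_j$-probability at least some $c>0$ independent of $j$, either the process is outside $O$ at some step $k\ge j$, or $\liminf|Z_k|>0$.

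Let $\mathcal E_i$ be the event that $x_k\in O$ for all $k\ge i$ and $Z_k\to0$. We have shown that $\Pr_j(\mathcal E_i)\le1-c$ for all large $j$. Lévy's zero–one law gives $\Pr(\mathcal E_i)=0$. Convergence to an equilibrium in $O$ implies some $\mathcal E_i$, and countably many such neighborhoods cover the equilibria with $\Lambda>\sigma$.

**Step 6: equilibria with $\Lambda<\sigma$ are attained.** Let $x^*$ be one. In eigencoordinates, $(x-x^*)\cdot F\le-c|x-x^*|^2$ on a small closed ball, which therefore contains no other equilibrium. Until exit from this ball, $|x_k-x^*|^2+C/k$ is a nonnegative supermartingale. Every integer increment of the initial degrees has positive probability, so the process can be arbitrarily close to $x^*$ at an arbitrarily large $k$. By the maximal inequality it then stays in the ball with probability at least $1/2$. On that event, Step 3 gives convergence to $x^*$. ∎

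## C. Counting the Survivors

For $m>K$, the number $\lambda_m$ is the average over $0\le i<K$ of $\frac{m(m-K)}{(m-1)(m-i)}$. Each term tends to $1$ and has logarithmic derivative
$$\frac{K-i}{(m-K)(m-i)}-\frac1{m(m-1)}\ge0.$$
This shows that $\mathcal M$ is a finite interval.

**Lemma C.1 (Light remainder).** *Fix $m\ge1$. Let the $m$ members of $S$ have weight $1$, and let the other destinations have total weight $\omega\to0$. Uniformly in $n$, for $u\in S$ and $v\in S\setminus\{u\}$,*
$$\pi_u\to\min(1,K/m),\qquad\frac{J_{uu}-J_{uv}}{\pi_u}\to\lambda_m,\qquad\mathbf 1_S^\top J\mathbf 1_S\to0.$$
*In particular, $\sum_{v\notin S}\pi_v\to(K-m)_+$.*

*Proof.* Let $I_1,\dots,I_K$ be the successive draws. Differentiating their likelihood gives, for all $u,v$,
$$J_{uv}=\mathbb E\Big[\mathbf 1\{u\text{ is drawn}\}\sum_{i\le K}\big(\mathbf 1\{I_i=v\}-\Pr(I_i=v\mid I_1,\dots,I_{i-1})\big)\Big].$$
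The integrand is bounded by $K$. While a member of $S$ remains, a draw falls outside $S$ with probability at most $\omega$. So the entries of $\pi$ and $J$ indexed by $S$ converge to those for $\min(m,K)$ draws from $m$ equal weights. In that model $J\mathbf 1=0$, and $J=0$ if $m\le K$.

If $m>K$, then (3) gives, in that model,
$$-J_{uv}=\binom{m-2}{K-1}\int_0^\infty t(1-\mathrm e^{-t})^{K-1}\mathrm e^{-(m-K+1)t}dt=\frac{m-K}{m(m-1)}\sum_{i=m-K+1}^m\frac1i .$$
The last step uses the $K$-th ring time, which has density $m\binom{m-1}{K-1}(1-\mathrm e^{-t})^{K-1}\mathrm e^{-(m-K+1)t}$ and mean equal to the displayed sum. Finally, $J_{uu}-J_{uv}=-mJ_{uv}$ and $\pi_u=K/m$. ∎

**Proof of Theorem 4.5.** Note that $n\sigma\eta/\gamma=K-m_-$.

*Necessity and shape.* Take any sequence of equilibria with $\Lambda\le\sigma$ and $n\to\infty$. Let $S=\{v:\pi_v>\gamma/2\}$. Since $|S|\le2K/\gamma$, we may pass to a subsequence on which $m=|S|$ is constant.

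Testing $\Lambda\le\sigma$ on $\mathbf 1_v$ and using Lemma 4.3(i) gives $\pi_v(\gamma-\pi_v)\le\sigma\eta$. Off $S$, this first gives $\pi_v\le2\sigma\eta/\gamma$ and then
$$\pi_v\le(1+o(1))\,\sigma\eta/\gamma. \tag{8}$$
For large $n$, the members of $S$ exceed the threshold of Theorem 4.4, so they are tied. If $m\ge1$, normalize their weights to $1$. By (1) and (8), every other weight is $O(n^{-1/\sigma})$. Hence $\omega\to0$, and Lemma C.1 applies.

If $m\ge2$, testing on $\mathbf 1_u-\mathbf 1_v$ within $S$ gives $\lambda_m\le\sigma$. This is trivial for $m\le1$. Summing (8) gives $(K-m)_+\le K-m_-$, also when $m=0$. The critical cases are excluded, so both inequalities are strict and $m\in\mathcal M$.

It remains to show that the destinations off $S$ are tied. Let $u$ minimize $\pi$ off $S$. Its value is at most the average there, so $\limsup\pi_u/\eta<\sigma/\gamma$. By (1),
$$\pi_v/w_v\propto P(\pi_v/\eta),\qquad P(z)=z(1+z)^{-1/\sigma}.$$
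The function $P$ is continuous and strictly increasing on $[0,\sigma/\gamma]$. Together with (8), this shows that for large $n$, any $v\notin S$ with $\pi_v>\pi_u$ would have $\pi_v/w_v>\pi_u/w_u$. That contradicts $\Delta\ge0$ in Lemma 4.3(iii).

The formulas for $e_v$ now follow from Lemma C.1, or from uniformity if $m=0$. The sequence of equilibria was arbitrary, so all these conclusions hold uniformly for large $n$.

*Sufficiency.* By Theorem 4.2, it suffices to construct an equilibrium with $\Lambda<\sigma$ and survivor set $S$. If $m=0\in\mathcal M$, then $1-\epsilon<\sigma$. By symmetry and Lemma 4.3(ii), the uniform equilibrium has $\Lambda\le\pi_v/y_v=1-\epsilon$.

Now let $m\ge1$ lie in $\mathcal M$. Give weight $1$ to each member of $S$ and weight $s\le1/(n-m)$ to every other destination. The two inclusion probabilities satisfy $\pi_{\rm in}\ge1/(m+1)$ and $\pi_{\rm out}\le K/(n-m)$. Equation (1) becomes
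$$s^\sigma(\pi_{\rm in}+\eta)=\pi_{\rm out}+\eta.$$
The left side is smaller as $s\to0$. For large $n$ it is larger at $s=1/(n-m)$, because $\sigma<1$. So a root exists. It satisfies $s=O(n^{-1/\sigma})$, and Lemma C.1 applies.

By symmetry, $\operatorname{diag}(y)^{-1}J$ has at most three eigenvalues apart from the zero belonging to $\mathbf 1$.

1. On zero-sum vectors supported in $S$, the eigenvalue tends to $\lambda_m<\sigma$.
2. On zero-sum vectors supported off $S$, Lemma 4.3(ii) bounds it by $\pi_{\rm out}/(\pi_{\rm out}+\eta)$. This tends to $(K-m)_+/\big((K-m)_++\epsilon K/(1-\epsilon)\big)$, which is below $\sigma$ because $m>m_-$.
3. The remaining eigenvalue is $\mathbf 1_S^\top J\mathbf 1_S\,\big(1/\sum_{S}y_v+1/\sum_{V\setminus S}y_v\big)$. Both sums are bounded away from zero, so it tends to $0$.

Thus $\Lambda<\sigma$ for large $n$. By (8) and the bounds on $\pi_{\rm in}$ and $\pi_{\rm out}$, the survivor set is $S$. ∎

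## D. Control and Placebo Gaps

**Proof of Theorem 4.7.** Put $e_0=(1-\epsilon)/2$, and define $\alpha$ and $\kappa$ by
$$(2\alpha)^{1-\zeta}=\frac{e_0}{\bar aK},\qquad(\kappa/2)^{1-\zeta}=\frac{\bar aK}{n\alpha^\zeta e_0}.$$
Let $\mathcal R$ be the region where $x_v\ge\alpha$ on $S$ and $x_u\le\kappa$ off $S$. In $\mathcal R$, for $u\notin S$ and $v\in S$,
$$w_u/w_v\le(\mathrm e^{2B}\kappa/\alpha)^{1/T}\le1/(2Kn).$$
The last inequality holds for a suitable $C_0$, because $\kappa=O(n^{-1/(1-\zeta)})$ and $1/(1-\zeta)-T=(1-\sigma)/(1-\zeta)$.

A member of $S$ is available at each of the $K$ draws, so $\pi_u\le1/(2n)$ off $S$. Hence the Plackett–Luce slate equals $S$ with probability at least $1/2$. This gives the claimed propensity bounds throughout $\mathcal R$.

In $\mathcal R$, the normalizer $\sum_va_vx_v^\zeta e_v$ lies between $\alpha^\zeta e_0$ and $\bar aK$. By the choice of $\alpha$ and $\kappa$,
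$$p_v\ge x_v\ \text{ if }v\in S,\ x_v\le2\alpha,\qquad p_u\le x_u\ \text{ if }u\notin S,\ x_u\ge\kappa/2. \tag{9}$$
Under adaptive offsets, the law of the next link is a mixture of the laws for fixed admissible offsets. So (6) and (9) still hold with that mixture in place of $p$.

We have $2\alpha<1/K$. By adding links evenly to $S$, the process can therefore reach, with positive probability and at an arbitrarily large step $k_0$, a state with $x_v\ge2\alpha$ on $S$ and $x_u\le\kappa/2$ off $S$. To leave $\mathcal R$ afterwards, some coordinate must cross $[\alpha,2\alpha]$ or $[\kappa/2,\kappa]$ against the drift (9). This requires a coordinate of $\sum\xi_j/j$, summed over some interval after $k_0$, to have size at least $\min(\alpha,\kappa/2)-1/k_0$. By Doob's inequality, that has probability below $1/2$ for large $k_0$.

Finally, if $\zeta>1/2$, then in $\mathcal R$ we have $\sum_{u\notin S}q_u\le\bar an(\kappa/\alpha)^\zeta=o(1)$. The group containing $S$ then has benefit $(2-o(1))/n$, and the other has benefit $o(1/n)$. ∎

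**Proof of Corollary 4.8.** The condition $\epsilon<1-\sigma$ is equivalent to $m_->0$, so $m\ge1$. The process is invariant under relabeling, so $S$ is uniform given $m$. Part (i) follows by summing the propensities of Theorem 4.5 over each half and dividing by $K$.

For (ii), at equilibrium $q_v\propto e_v^{\zeta/(1-\zeta)}$. The ratio $\varrho$ of its values on and off $S$ is therefore $\Theta(n^{\zeta/(1-\zeta)})$, and it equals $1$ if $\zeta=0$. All three cases follow from
$$n\,g^{\rm TE}=2|2m_0-m|\,\frac{\varrho-1}{m\varrho+n-m}.$$

For (iii), let $\mathcal D_t$ be generated by the first $t$ slates. Following Li and Zou (2026),
$$\beta(\ell)=\sup_t\mathbb E\sup_{\mathcal B}|\Pr(\mathcal B\mid\mathcal D_t)-\Pr(\mathcal B)|,$$
where $\mathcal B$ ranges over events determined by the slates from round $t+\ell$ on. By the martingale strong law, slate frequencies converge to the limiting propensities. So each event $\{S=S'\}$ is of this kind, up to a null set. By symmetry and $1\le m<n$, it has probability at most $1/n$. Lévy's zero–one law gives $\max_{S'}\Pr(S=S'\mid\mathcal D_t)\to1$. Hence $\beta(\ell)\ge1-1/n$ for every $\ell$. ∎
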